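\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\X}{{\mathsf{X}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\rk}{\operatorname{rank}}

\begin{document}

\title{On Moment Conditions for the Data Augmentation Algorithm in Bayesian
Multivariate Regression: Exact Worst-Case Convergence Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider linear regression with a $d$-dimensional response, errors from a scale
mixture of normals, and the standard non-informative prior. \citet{qh15} proved
that the usual data augmentation algorithm is geometrically ergodic if the
mixing density has a finite moment of order $d/2$ and vanishes quickly and
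regularly at the origin. We determine what survives when only moments are
assumed. Suppose that the errors have a finite moment of order $k>0$, and the
mixing density has one of order $q\in(0,d/2]$. For data in general position, we
find the exact worst-case polynomial exponent of convergence in total variation.
It is at least $\min\{k/d,\,2q/(d-2q)\}$, and it tends to this value as the
sample size grows. For such data, the central limit theorem holds for all
bounded functions and all sample sizes if $k\ge d$ and $q\ge d/4$, and neither
threshold can be lowered. We give a matching pair of bounds for degenerate data
as well. Finally, we show that no weaker moment condition can replace the moment
of order $d/2$ in the geometric ergodicity theorem.
\end{abstract}

\section{Introduction}

Suppose that the $d$-dimensional responses $Y_1,\dots,Y_n$ satisfy
\[
Y_i=\beta^\top x_i+\Sigma^{\frac12}\varepsilon_i \;,
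\]
with known covariates $x_i\in\R^p$, $p\ge1$, an unknown $p\times d$ matrix
$\beta$, and an unknown positive definite matrix $\Sigma$. The errors are iid,
and each is a standard normal vector divided by the square root of an
independent positive random variable. The density $h$ of that variable is the
\textit{mixing density}. We give $\theta=(\beta,\Sigma)$ the improper prior
density $|\Sigma|^{-a}$, and we assume throughout that $a\ge(d+1)/2$. The value
$a=(d+1)/2$ is the standard non-informative choice. Put
\[
N=n-p+2a-d-1 \qquad\text{and}\qquad n_0=n-p-d+1 \;.
\]

Let $X$ and $y$ be the matrices with rows $x_i^\top$ and $y_i^\top$, where $y_i$
is the observed value of $Y_i$, and let $\Lambda=(X:y)$. We call the data
\textit{admissible} if $\Lambda$ has rank $p+d$ and no zero row. (The rank
condition is necessary for posterior propriety. A zero row makes the likelihood
infinite when the error density is unbounded.) All data sets in this paper are
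admissible, so $n_0\ge1$ and $N\ge n-p\ge d$. When the posterior is proper, we
denote it by $\pi$.

The data augmentation (DA) algorithm for $\pi$ \citep{liu96} uses the quantities
$r_i(\theta)=(y_i-\beta^\top x_i)^\top\Sigma^{-1}(y_i-\beta^\top x_i)$ and the
densities
\[
\psi(u;s)\propto u^{\frac d2}e^{-\frac{su}{2}}h(u)\;,\qquad s>0\;.
\]
Its state space is the open set $\X=\{\theta:\min_i r_i(\theta)>0\}$, whose
complement has Lebesgue measure zero. The inverse Wishart and matrix normal
distributions below are defined in the Appendix.

\medskip\hrule\medskip
\noindent One transition, from $\theta_m$ to
$\theta_{m+1}=(\beta_{m+1},\Sigma_{m+1})$:
\begin{enumerate}
\item Generate independent $z_i\sim\psi(\cdot\,;r_i(\theta_m))$, $i=1,\dots,n$.
With $\Gamma=\operatorname{diag}(z)$, compute $\Omega=(X^\top\Gamma X)^{-1}$,
$\hat\beta=\Omega X^\top\Gamma y$ and
$\Xi=(y-X\hat\beta)^\top\Gamma(y-X\hat\beta)$.
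\item Generate $\Sigma_{m+1}\sim\mathrm{IW}_d(N,\Xi^{-1})$.
\item Generate $\beta_{m+1}\sim\mathrm{N}_{p,d}(\hat\beta,\Omega,\Sigma_{m+1})$.
\end{enumerate}
\hrule\medskip

Let $K$ be the transition kernel of this chain, and let
\[
\Delta_m(\theta)=\sup_A|K^m(\theta,A)-\pi(A)| \;.
\]
The chain is \textit{geometrically ergodic} if $\Delta_m(\theta)=O(\rho^m)$ for
some $\rho<1$ and every $\theta\in\X$. We say that the central limit theorem
(CLT) holds for a function $G$ if $m^{-1/2}\sum_{j=1}^m\{G(\theta_j)-\pi G\}$
converges in distribution to $\mathrm N(0,\sigma^2)$ for some
$\sigma^2\in[0,\infty)$. This property, which does not depend on $\theta_0$,
underlies the usual Monte Carlo standard errors.

\citet{qh15} (henceforth, Q\&H) established geometric ergodicity under two
hypotheses. The first is \textit{condition $\mathcal M$}:
\[
\int_1^\infty u^{\frac d2}h(u)\,du<\infty \;.
\]
The second is that, near the origin, $h$ is zero, or is asymptotic to a positive
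multiple of $u^c$ with $c>N/2$, or is such that $h(u)/u^c$ is strictly
increasing near zero for each $c>0$. Their theorem extends the Student's $t$
result of \citet{rh10}, and it also appears in \citet{hjkq18}. Later work has
established the trace-class property for many $h$ \citep{qh18} and allowed
incomplete data \citep{lqj24}. For Student's $t$ errors, \citet{ham24} relaxed
the restriction on $c$, and \citet{ham26} showed that the univariate chain is
not trace-class. Condition $\mathcal M$ is in force in all of these papers, and
their results for the improper prior all prescribe the shape of $h$ near the
origin. We know of no published convergence rate for this chain without such
assumptions, and of no published example in which its CLT fails for a bounded
function.

Here we drop both hypotheses. For $k>0$ and $0<q\le d/2$, let $\mathcal H(k,q)$
be the class of mixing densities with
\[
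\int_0^\infty\big(u^{-\frac k2}+u^q\big)h(u)\,du<\infty \;.
\]
The first term is integrable exactly when $E\|\varepsilon_1\|^k<\infty$, and
the case $q=d/2$ of the second is condition $\mathcal M$.

We say that the data are in \textit{general position} if every $p$ rows of $X$,
and every $p+d$ rows of $\Lambda$, are linearly independent. We call them
\textit{replicated} if they consist of $p+d$ observations in general position,
one of which is recorded $n_0$ times. Define
\begin{align*}
\gamma_1&=\min\bigg\{\frac{2q}{d},\;\;1-\frac{N}{(k+d)n_0},\;\;
\frac{(k+d)(n-p)-dN}{(k+d)n_0}\bigg\}\;,\\
\gamma_2&=\min\bigg\{1-\frac{n_0(d-2q)}{d},\;\;1-\frac{N}{k+d}\bigg\}\;.
\end{align*}
Both numbers are less than one. Our main result follows.

\begin{theorem}\label{thm:main}
Let $j\in\{1,2\}$, assume that $\gamma:=\gamma_j>0$, and put
$\alpha=\gamma/(1-\gamma)$.
\begin{enumerate}
\item[(i)] Let $h\in\mathcal H(k,q)$. Let the data be in general position if
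$j=1$, and any admissible data if $j=2$. Then the posterior is proper, and
\[
\Delta_m(\theta)=O(m^{-\alpha})\qquad\text{for every }\theta\in\X\;.
\]
If $\gamma\ge1/2$, the CLT holds for every bounded $G$. If $\gamma>1/2$, it
holds whenever $|G|^{2\gamma/(2\gamma-1)}$ is $\pi$-integrable.
\item[(ii)] There is an $h\in\mathcal H(k,q)$, infinitely differentiable on
$(0,\infty)$, with the following properties for all data in general position if
$j=1$, and for all replicated data if $j=2$. For some $C<\infty$ and every
$\theta\in\X$,
\[
\Delta_m(\theta)\ge m^{-\alpha}(\log m)^{-C}\qquad\text{for infinitely many }m\;.
\]
If $\gamma<1/2$, the CLT fails for the indicator of every compact subset of $\X$
that has positive Lebesgue measure.
\end{enumerate}
\end{theorem}

For the standard prior, the theorem has a consequence that does not involve the
sample size.

\begin{corollary}\label{cor:std}
Let $a=(d+1)/2$ and let the data be in general position. Then $\gamma_1>0$, and
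the exponent $\alpha=\gamma_1/(1-\gamma_1)$ satisfies
\[
\alpha\ge\min\Big\{\frac kd,\;\frac{2q}{d-2q}\Big\}\;,
\]
with equality if $d=1$, and in the limit as $n\to\infty$ with $p$ and $d$ fixed.
The CLT holds for every bounded function provided that
\[
E\|\varepsilon_1\|^d<\infty\qquad\text{and}\qquad
\int_1^\infty u^{\frac d4}h(u)\,du<\infty \;.
\]
This is false for every $n$ if $d/4$ is replaced by a smaller positive number,
and it is false for all large $n$ if the order $d$ of the first moment is
replaced by a smaller positive number.
\end{corollary}

Thus half the order in condition $\mathcal M$ is enough for the CLT. For
geometric ergodicity, on the other hand, the condition cannot be weakened even
by a slowly varying factor.

\begin{theorem}\label{thm:M}
Fix $d$, and let $\Psi:(0,\infty)\to[0,\infty)$ be non-decreasing with
$\liminf_{u\to\infty}\Psi(u)/u^{d/2}=0$. There is an infinitely differentiable
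mixing density $h$, zero on $(0,1)$, with $\int\Psi(u)h(u)\,du<\infty$, such
that the following holds for all $n$ and $p$, all $a\ge(d+1)/2$, and all
admissible data. The posterior is proper, and $\Delta_m(\theta)$ decays faster
than every power of $m$, but the chain is not geometrically ergodic.
\end{theorem}

If the lower limit in Theorem~\ref{thm:M} is positive, then $\int\Psi h<\infty$
implies condition $\mathcal M$. Hence $\mathcal M$ is the weakest condition of
this form under which Q\&H's theorem is true.

\begin{remark}
In the setting of Corollary~\ref{cor:std}, take $h$ to be inverse gamma, which
gives variance-gamma errors. Condition $\mathcal M$ requires the shape parameter
to exceed $d/2$. We obtain a polynomial rate for every shape, and the CLT for
bounded functions once the shape exceeds $d/4$. This includes the multivariate
Laplace distribution (shape one) in dimensions two and three. For Student's $t$
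errors, more than $d$ degrees of freedom give the same CLT at every sample size.
\end{remark}

\begin{remark}
The exponents in Theorem~\ref{thm:main} are sharp for the class
$\mathcal H(k,q)$. Individual members may give much faster convergence, and we
do not address whether $c>N/2$ is needed when $h$ is asymptotic to a multiple of
$u^c$. The assumption $\gamma_j>0$ excludes little: the proof shows that, if
$\gamma_j<0$, some member of the class gives an improper posterior for the data
in (ii).
\end{remark}

\begin{remark}
Our upper bounds combine a path argument in the style of \citet{ds91} with the
Nash-type argument of \citet{lig91}; see \citet{alpw22} for the closely related
weak Poincar\'e inequalities in MCMC. Our lower bounds use conductance
\citep{ls88}. Two-variable Gibbs samplers that are not geometrically ergodic
were constructed on a discrete space by \citet{tjh13}. What is specific to the
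present problem is a system of paths among the latent variables and a family of
mixing densities, made of widely separated bumps, that give the same exponent.
\end{remark}

\section{Proof of the main results}

We begin with the latent data model. Define
\[
H(du)=u^{\frac d2}h(u)\,du\;,\qquad L(s)=\int e^{-\frac{su}2}H(du)\;,\qquad
\nu(d\theta)=|\Sigma|^{-a-\frac n2}\,d\beta\,d\Sigma\;.
\]
The DA algorithm alternates between the two conditional distributions of the
measure
\[
\exp\Big\{-\frac12\sum_{i=1}^n z_ir_i(\theta)\Big\}\,\nu(d\theta)\,H^n(dz)\;.
\]
The marginals of this measure are $\prod_iL(r_i)\,\nu(d\theta)$ and
$v(z)H^n(dz)$, where
\[
v(z)=\int\exp\Big\{-\frac12\sum_{i=1}^n z_ir_i(\theta)\Big\}\,\nu(d\theta)\;.
\]
When their common mass is finite, they normalize to $\pi$ and to a probability
measure $\pi_Z$. We write $Z_m$ for the latent vector that is drawn between
$\theta_{m-1}$ and $\theta_m$. The constants in $\lesssim$, $\asymp$ and $O(1)$
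may depend on $h$, the data, and the parameters $a,k,q,\gamma$.

The data enter through two set functions. For $S,T\subset[n]=\{1,\dots,n\}$, let
$X_S$ and $\Lambda_S$ consist of the rows indexed by $S$, and put
\[
D(S)=d\rk X_S+N(\rk\Lambda_S-\rk X_S)\;,\qquad D^*(T)=D([n])-D([n]\setminus T)\;.
\]
A row that raises the rank of $X_S$ also raises that of $\Lambda_S$. So adding
one index to $S$ increases $D(S)$ by $0$, $d$ or $N$. It follows that $D$ is
monotone, and that
\begin{equation}\label{eq:D}
D(S)\ge d\rk\Lambda_S\;,\qquad 0\le D^*(T)\le N|T|\;.
\end{equation}
For $z\in(0,\infty)^n$ and $t\ge0$, define $S_t=\{i:\log z_i>t\}$ and
$T_t=\{i:\log z_i<-t\}$. The next lemma is proven in the Appendix.

\begin{lemma}\label{lem:v}
The function $v$ is non-increasing in each coordinate on $[0,\infty)^n$. It is
finite if the rows of $\Lambda$ with $z_i>0$ span $\R^{p+d}$, and then
$v(cz)=c^{-D([n])/2}v(z)$ for $c>0$. Uniformly in $z\in(0,\infty)^n$,
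\[
-2\log v(z)=\int_0^\infty\{D(S_t)-D^*(T_t)\}\,dt+O(1)\;.
\]
\end{lemma}

In particular, changing the coordinates of $z$ by bounded factors changes $v(z)$
by a bounded factor.

Two further facts hold whenever the posterior is proper. First, the conditional
law of $z$ given $\theta$ has a density $f_\theta$ with respect to $\pi_Z$.
Because $v(z)\gtrsim(\max_iz_i)^{-D([n])/2}$,
\[
f_\theta(z)\asymp\frac{\exp\{-\frac12\sum_iz_ir_i\}}{v(z)\prod_iL(r_i)}
\lesssim\frac{(\min_ir_i)^{-D([n])/2}}{\prod_iL(r_i)}\;.
\]
Hence there is a continuous function $M:\X\to[1,\infty)$ with
\begin{equation}\label{eq:warm}
\sup_zf_\theta(z)\le M(\theta)\;.
\end{equation}
Second, $K$ has a strictly positive density, so the chain is Harris ergodic and
$\Delta_m(\theta)\to0$ for every $\theta$. The law of
$(\theta_m,\theta_{m+1},\dots)$ is within $\Delta_m(\theta_0)$ of the stationary
law in total variation. Therefore the CLT holds from $\theta_0$ if and only if
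it holds for the stationary chain.

We now give a sufficient condition for a polynomial rate. Put $b=d-2q\ge0$, and
define
\[
e_+(S)=D(S)-b|S|\;,\qquad e_-(T)=(k+d)|T|-D^*(T)\;.
\]
For $\gamma\in(0,1)$, we say that \textit{Condition $\mathcal B_\gamma$} holds if
\begin{align}
\gamma\{e_+(S')+b\}&\le e_+(S)&&\text{whenever }\emptyset\ne S'\subset S\;,
\label{eq:B1}\\
\gamma\{e_-(T')+k+d\}&\le e_-(T)&&\text{whenever }T'\subsetneq T\;.
\label{eq:B2}
\end{align}
Taking $S'$ to be a singleton and $T'$ to be empty shows that $e_+$ and $e_-$
are then non-negative.

\begin{proposition}\label{prop:upper}
If $h\in\mathcal H(k,q)$ and Condition $\mathcal B_\gamma$ holds, then so do the
conclusions of Theorem~\ref{thm:main}(i), with $\alpha=\gamma/(1-\gamma)$.
\end{proposition}

\begin{proof}
Let $\varphi(u)=u^{-b/2}$ for $u>1$ and $\varphi(u)=u^{-(k+d)/2}$ for $u\le1$.
Then $\int\varphi\,dH<\infty$. Set $w(z)=v(z)/\prod_i\varphi(z_i)$. By
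Lemma~\ref{lem:v},
\begin{equation}\label{eq:w}
-2\log w(z)=\int_0^\infty\{e_+(S_t)+e_-(T_t)\}\,dt+O(1)\;.
\end{equation}
Thus $w$ is bounded, so $\int v\,dH^n<\infty$ and the posterior is proper.
Moreover, the weight $W=w^{-1/\alpha}$ satisfies
\begin{equation}\label{eq:W}
\int W^\alpha\,d\pi_Z\asymp\Big(\int\varphi\,dH\Big)^n<\infty\;.
\end{equation}
Let $P$ be the transition operator of $\{Z_m\}$ on $L^2(\pi_Z)$. It is the
product of a conditional expectation operator and its adjoint, so $0\le P\le I$.
Its Dirichlet form is
\[
\E(g)=\langle g,(I-P)g\rangle=E\operatorname{Var}\{g(Z)\mid\theta\}\;.
\]

\noindent{\bf Part I: Changing one coordinate}. Let $z^{i,u}$ denote $z$ with its
$i$th coordinate replaced by $u$. Given $\theta$, the coordinates of $Z$ are
independent. Conditioning further on all but the $i$th can only lower the
expected variance, so
\begin{equation}\label{eq:one}
\E(g)\gtrsim\iint\{g(z)-g(z^{i,u})\}^2J_i(z,u)\,H^n(dz)\,H(du)\;,
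\end{equation}
where
\[
J_i(z,u)=\int\frac{e^{-ur_i/2}}{L(r_i)}
\exp\Big\{-\frac12\sum_lz_lr_l\Big\}\,\nu(d\theta)\;.
\]
Fix $B>1$ such that $\mathcal I=[1/B,B]$ has positive $H$-measure, and write
$\bar z=\max(z_i,1)$. We claim that
\begin{equation}\label{eq:J}
J_i(z,u)\gtrsim\bar z^{\,-b/2}\,v(z^{i,\bar z})
\qquad\text{if }u\in\mathcal I\text{ and }\max_lz_l\le B\bar z\;.
\end{equation}

To see this, let $\zeta=z^{i,z_i+u}$, so that
$J_i(z,u)=v(\zeta)E\{1/L(r_i)\mid Z=\zeta\}$. We have
$v(\zeta)\asymp v(z^{i,\bar z})$, and no coordinate of $\zeta$ exceeds
$2B\bar z$. For $R>2B$, Lemma~\ref{lem:v} gives
\[
E\big(e^{-R\bar zr_i/2}\mid Z=\zeta\big)
\le\frac{v(\zeta^{i,R\bar z})}{v(\zeta^{i,2B\bar z})}\lesssim R^{-d/2}\;.
\]
Indeed, the level sets of the last two vectors differ only for
$\log(2B\bar z)\le t<\log(R\bar z)$. There $S_t$ is $\{i\}$ for the first and
empty for the second, and $D(\{i\})\ge d$. By Markov's inequality, there is a
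constant $R$ for which $r_i>1/(R\bar z)$ has conditional probability at least
$1/2$. Finally,
\[
L(s)=\int u^{b/2}e^{-su/2}\,u^qh(u)\,du\lesssim s^{-b/2}\;.
\]
Together these prove \eqref{eq:J}.

\medskip
\noindent{\bf Part II: A weighted Poincar\'e inequality}. For $g\in L^2(\pi_Z)$,
let $\bar g$ be the mean of $g$ under the normalized restriction of $H^n$ to
$\mathcal I^n$. We show that
\begin{equation}\label{eq:poinc}
\int(g-\bar g)^2\,W^{-1}\,d\pi_Z\lesssim\E(g)\;.
\end{equation}

Given $z$, order the indices as $i_1,\dots,i_n$ in the following way, breaking
ties by any fixed rule. First come those with $z_i>1$, in decreasing order of
$z_i$. Then come the rest, in increasing order of $z_i$. For
$u\in\mathcal I^n$, let $z^{(j)}$ be obtained from $z$ by replacing coordinates
$i_1,\dots,i_j$ with those of $u$. This defines a path from $z^{(0)}=z$ to
$z^{(n)}=u$. Let $U_j=\{i_j,\dots,i_n\}$, and let $z[U]$ denote $z$ with the
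coordinates outside $U$ set to one. The key estimate is
\begin{equation}\label{eq:path}
J_{i_j}(z^{(j-1)},u_{i_j})\gtrsim w(z)^{1/\gamma}\prod_{l\in U_j}\varphi(z_l)\;.
\end{equation}
Our ordering ensures that \eqref{eq:J} applies at every step. Write $i=i_j$, and
let $\Theta$ be the left side of \eqref{eq:path} divided by
$\prod_{l\in U_j}\varphi(z_l)$.

Suppose that $z_i>1$. Then $\Theta\gtrsim z_i^{-b/2}w(z[U_j])$, and
\eqref{eq:w} gives
\[
-2\log\Theta\le\int_0^\infty
\big\{e_+(S_t\cap U_j)+b\,1(i\in S_t)+e_-(T_t)\big\}\,dt+O(1)\;.
\]
Since $z_i$ is the largest coordinate indexed by $U_j$, we have $i\in S_t$
exactly when $S_t\cap U_j\ne\emptyset$. By \eqref{eq:B1}, the integrand is at
most $\{e_+(S_t)+e_-(T_t)\}/\gamma$.

Suppose instead that $z_i\le1$. Then $\Theta\gtrsim z_i^{(k+d)/2}w(z[U_{j+1}])$,
and
\[
-2\log\Theta\le\int_0^\infty
\big\{e_-(T_t\cap U_{j+1})+(k+d)\,1(i\in T_t)\big\}\,dt+O(1)\;.
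\]
Now $z_i$ is the smallest coordinate indexed by $U_j$, so the integrand vanishes
if $i\notin T_t$. If $i\in T_t$, then $T_t\cap U_{j+1}\subsetneq T_t$, and
\eqref{eq:B2} bounds the integrand by $e_-(T_t)/\gamma$. In both cases,
\eqref{eq:w} yields \eqref{eq:path}.

Because $w/W=w^{1/\gamma}$, the inequalities of Jensen and Cauchy--Schwarz show
that the left side of \eqref{eq:poinc} is at most a constant times
\[
\sum_{j=1}^n\int_{\mathcal I^n}\int\{g(z^{(j-1)})-g(z^{(j)})\}^2\,
w(z)^{1/\gamma}\prod_{l=1}^n\varphi(z_l)\,H^n(dz)\,H^n(du)\;.
\]
Split the inner integral according to the $n!$ orderings. In each piece, apply
\eqref{eq:path}, and then extend the integral to all $z$ with the ordering held
fixed. Each resulting term has the form
\[
\int_{\mathcal I^n}\int\{g(z^{(j-1)})-g(z^{(j)})\}^2\,
J_{i_j}(z^{(j-1)},u_{i_j})\prod_{l\notin U_j}\varphi(z_l)\,H^n(dz)\,H^n(du)\;.
\]
The variables $z_l$ with $l\notin U_j$ and $u_l$ with $l\in U_{j+1}$ integrate
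out to finite constants. What remains is bounded by the integral in
\eqref{eq:one}. This proves \eqref{eq:poinc}.

\medskip
\noindent{\bf Part III: The rate}. Let $g$ have mean zero and $|g|\le1$. Put
$g_m=P^mg$ and $s_m=\|g_m\|^2$. H\"older's inequality, \eqref{eq:W} and
\eqref{eq:poinc} give
\[
s_m\le\int(g_m-\bar g_m)^2d\pi_Z
\le\Big\{\int\frac{(g_m-\bar g_m)^2}{W}\,d\pi_Z\Big\}^\gamma
\Big\{4\int W^\alpha d\pi_Z\Big\}^{1-\gamma}\lesssim\E(g_m)^\gamma\;.
\]
Since $P^2\le P$, we have $\E(g_m)\le s_m-s_{m+1}$. Thus, as long as
$s_{m+1}>0$, convexity yields
\[
s_{m+1}^{-1/\alpha}-s_m^{-1/\alpha}
\ge\alpha^{-1}s_m^{-1/\gamma}(s_m-s_{m+1})\gtrsim1\;.
\]
Hence $s_m\lesssim(m+1)^{-\alpha}$, uniformly in $g$. Now take
$g(z)=\pi(A\mid z)-\pi(A)$ and $j=\lfloor(m-1)/2\rfloor$. By \eqref{eq:warm},
\[
|K^m(\theta,A)-\pi(A)|=|\langle P^j(f_\theta-1),P^{m-1-j}g\rangle|
\lesssim M(\theta)\,m^{-\alpha}\;.
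\]

\medskip
\noindent{\bf Part IV: The CLT}. Let $\gamma\ge1/2$, so that $\alpha\ge1$. Let $G$
be as in the theorem, centered so that $\pi G=0$, and put
$g(z)=E\{G(\theta)\mid z\}$. Then $\int g^2W\,d\pi_Z<\infty$. This follows
directly from \eqref{eq:W} if $G$ is bounded. Otherwise it follows from
H\"older's inequality, because $2\alpha/(\alpha-1)=2\gamma/(2\gamma-1)$. For
$f=\sum_{j<m}P^jg$, the Cauchy--Schwarz inequality and \eqref{eq:poinc} give
\[
\langle g,f\rangle^2=\langle g,f-\bar f\rangle^2\le C_G\,\E(f)
=C_G\langle f,g-P^mg\rangle\le C_G\langle g,f\rangle\;,
\]
where $C_G$ does not depend on $m$. So the non-negative autocovariances
$\int G\,K^{j+1}G\,d\pi=\langle g,P^jg\rangle$ are summable. For a stationary,
ergodic, reversible chain and $G\in L^2(\pi)$, this implies the CLT
\citep{kv86}.
\end{proof}

We turn to lower bounds. For $F\subset(0,\infty)^n$, let
$\rho_F(\theta)=\Pr(Z\in F\mid\theta)$, and define
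\[
Q(F)=\int\rho_F(1-\rho_F)\,d\pi\;.
\]
This is the stationary probability that $\{Z_m\}$ enters $F$ at a given step. It
is also the probability that it leaves $F$, and it equals $\E(1_F)$.

\begin{proposition}\label{prop:trap}
Suppose that the posterior is proper, and that the sets $F_l$ satisfy
$0<\pi_Z(F_l)\to0$. Write $\pi_l=\pi_Z(F_l)$ and $Q_l=Q(F_l)$.
\begin{enumerate}
\item[(a)] For each $\theta_0\in\X$ there is a $c>0$ such that, for all large
$l$, we have $\Delta_m(\theta_0)\ge\pi_l/2$ whenever $1\le m\le c\pi_l/Q_l$.
\item[(b)] If $Q_l/\pi_l\to0$, the chain is not geometrically ergodic.
\item[(c)] If $Q_l/\pi_l^2\to0$, the CLT fails for $1_A$ whenever $A\subset\X$
is compact and has positive Lebesgue measure.
\end{enumerate}
\end{proposition}

\begin{proof}
By \eqref{eq:warm}, $\rho_l:=\rho_{F_l}$ tends to zero uniformly on compact
subsets of $\X$.

(a) The set $\{\theta:r_i(\theta_0)/2<r_i(\theta)<r_i(\theta_0)\text{ for all }i\}$
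is open and contains $(\beta_0,3\Sigma_0/2)$, so it has positive posterior
probability. On this set,
\[
\psi(u;r_i(\theta))\ge\frac{L(r_i(\theta_0))}{L(r_i(\theta_0)/2)}\,
\psi(u;r_i(\theta_0))\;.
\]
Hence $\rho_l(\theta_0)\{1-\rho_l(\theta_0)\}\le CQ_l$, with $C$ depending on
$\theta_0$ but not on $l$. For large $l$, \eqref{eq:warm} and a union bound over
the time of entry into $F_l$ give
\[
\Pr(Z_{m+1}\in F_l\mid\theta_0)\le2CQ_l+mM(\theta_0)Q_l\;.
\]
The claim follows, since
$\Delta_m(\theta_0)\ge\pi_l-\Pr(Z_{m+1}\in F_l\mid\theta_0)$.

(b) The operator of a geometrically ergodic reversible chain has norm less than
one on the square integrable functions of mean zero \citep{rt01}. This norm is
the same for $K$ and $P$, which are the two products of one operator and its
adjoint. But the norm of $P$ is one, because
$\E(1_{F_l})/\operatorname{Var}(1_{F_l})\to0$.

(c) Run the chain in stationarity, and let $\sigma_A=\min\{m\ge1:\theta_m\in A\}$.
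For large $l$ we have $\rho_l\le1/2$ on $A$, so
$\Pr(Z_j\in F_l,\theta_j\in A)=\int_A\rho_l\,d\pi\le2Q_l$. If $Z_1\in F_l$ and
$\sigma_A\le m$, then for some $j\le m$ either this event occurs or the latent
chain leaves $F_l$ at step $j$. Therefore
\[
\Pr(\sigma_A>m)\ge\pi_l-3mQ_l\;.
\]
Summing the positive parts over $m\ge0$ gives $E\sigma_A\ge\pi_l^2/(6Q_l)$. Hence
$E\sigma_A=\infty$.

On $A$, all the $r_i$ lie in an interval $[r_-,r_+]\subset(0,\infty)$, so
$\psi(\cdot\,;r_i)\ge\{L(r_+)/L(r_-)\}\psi(\cdot\,;r_+)$. This gives a one-step
minorization of $K$ on $A$, and thus a split chain that regenerates with a fixed
probability at each visit to $A$. Let $R$ be the length of a regeneration tour,
and let $V$ be its number of visits to $A$, which is geometric. For a Harris
ergodic chain and $G\in L^2(\pi)$, the CLT holds if and only if the sum of
$G-\pi G$ over a tour has a finite second moment \citep[Theorem~4.1]{bll08}. For
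$G=1_A$, this sum is $V-\pi(A)R$, and $\pi(A)>0$. So the CLT would imply that
$ER^2<\infty$. The first regeneration time of the stationary chain has mass
function $\Pr(R\ge m)/ER$, and it would then have a finite mean. This is
impossible, since it is at least $\sigma_A$.
\end{proof}

Our examples have the following form. Fix an infinitely differentiable density
$h_0$ supported in $[1,2]$, and let
\begin{equation}\label{eq:h}
h(u)=\sum_{l\ge0}\frac{c_l}{u_l}\,h_0\Big(\frac u{u_l}\Big)\;,
\end{equation}
where $c_0=u_0=1$, $0<c_l\le1$, $\sum_lc_l<\infty$, and the intervals
$[u_l,2u_l]$ are disjoint. We omit the normalizing constant of $h$, which
affects neither the posterior nor the chain. Write $H=\sum_lH_l$ and
$L=\sum_lL_l$ accordingly. Let $L_{<l}=\sum_{j<l}L_j$, and define $L_{\ge l}$
and $L_{>l}$ in the same way. The mass of $H_l$ lies between $\mu_l$ and
$2^{d/2}\mu_l$, where
\[
\mu_l=c_lu_l^{d/2}\;.
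\]
We first let the bumps move to infinity.

\begin{lemma}\label{lem:inf}
In \eqref{eq:h}, let $u_l\uparrow\infty$ and $\mu_l\to\infty$, and let
$\kappa_l$ be the mass of $\sum_{j<l}H_j$. Assume that the posterior is proper.
Suppose that $S\subset[n]$ and $\delta>0$ satisfy $D(S)=d$,
$\int u^{-\delta/2}H(du)<\infty$, and
\begin{equation}\label{eq:S}
D(S')\ge d\,|S'\cap S|+\delta\,|S'\setminus S|
\qquad\text{whenever }|S'\cap S|\le1\;.
\end{equation}
Let $F_l=\{z:\max_{i\in S}z_i\ge u_l\}$. Then $\pi_Z(F_l)\to0$ and, for large $l$,
\[
\pi_Z(F_l)\gtrsim\mu_l^{|S|}u_l^{-d/2}\;,\qquad
Q(F_l)\lesssim\kappa_l^{|S|}\Big\{(\log\mu_l)^{d/2}u_l^{-d/2}+\sum_{j>l}c_j\Big\}\;.
\]
\end{lemma}

\begin{proof}
The sets $F_l$ decrease to the empty set. If $z_i\in[u_l,2u_l]$ for $i\in S$ and
$z_i\in[1,2]$ otherwise, then $v(z)\asymp u_l^{-d/2}$ by Lemma~\ref{lem:v}. This
gives the first bound.

For the second, fix $i\in S$ and $x\ge1$. Suppose that $z_i=x$, that $z_j=1$ for
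$j\in S\setminus\{i\}$, and that $z_j\ge1$ for $j\notin S$. Lemma~\ref{lem:v}
and \eqref{eq:S} give $v(z)\lesssim x^{-d/2}\prod_{j\notin S}z_j^{-\delta/2}$.
Integrating each $z_j$, $j\notin S$, against $H$, we obtain
\begin{equation}\label{eq:nui}
\int e^{-xr_i/2}\,d\nu_i\lesssim x^{-d/2}\;,\qquad\text{where }
d\nu_i=\prod_{j\in S\setminus\{i\}}e^{-r_j/2}\prod_{j\notin S}L(r_j)\,d\nu\;.
\end{equation}
Now $1-\rho_{F_l}=\prod_{i\in S}(L_{<l}/L)(r_i)$ and
$\rho_{F_l}\le\sum_{i\in S}(L_{\ge l}/L)(r_i)$. Also,
$L_{<l}(s)\le\kappa_le^{-s/2}$ and
$L_{<l}L_{\ge l}/L\le\min(\kappa_l,L_l)+L_{>l}$. Consequently,
\[
Q(F_l)\lesssim\kappa_l^{|S|-1}\sum_{i\in S}
\int\big[\min\{\kappa_l,L_l(r_i)\}+L_{>l}(r_i)\big]\,d\nu_i\;.
\]
By \eqref{eq:nui}, the integral of $L_{>l}(r_i)$ is at most a constant times
$\sum_{j>l}\int x^{-d/2}H_j(dx)=\sum_{j>l}c_j$. For the other term, put
$\eta=1/\log\mu_l$. For large $l$, we have $\eta\le1$ and, since
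$\mu_l\le u_l^{d/2}$, also $\eta u_l\ge1$. Because $\kappa_l\ge1$ and
$\mu_l^\eta=e$,
\[
\min\{\kappa_l,L_l(s)\}\le\kappa_lL_l(s)^\eta\lesssim\kappa_l\,e^{-\eta u_ls/2}\;.
\]
Applying \eqref{eq:nui} with $x=\eta u_l$ completes the proof.
\end{proof}

Next we let the bumps move to the origin. Define $\tau_0=1$ and
$\tau_{l+1}=e^{\tau_l}$, so that $\tau_{l+1}>2\tau_l$ and
$\sum_l1/\tau_l<\infty$. We use $\lessapprox$ and $\gtrapprox$ for inequalities
that hold for large $l$ up to a fixed power of $\log\tau_l=\tau_{l-1}$.

\begin{lemma}\label{lem:zero}
In \eqref{eq:h}, let $u_l=1/\tau_l$ and $c_l=\tau_l^{-k/2}/\tau_{l-1}$ for
$l\ge1$. Then $h\in\mathcal H(k,q)$ for every $q$. Assume that the posterior is
proper. Call $T\subset[n]$ a cut if deleting the rows in $T$ lowers the rank of
$\Lambda$, and let $n_*$ be the smallest size of a cut. Let $F_l$ be the set of
$z$ for which $\{i:z_i<u_{l-1}\}$ is a cut. Then $\pi_Z(F_l)\to0$ and, for every
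cut $T$,
\[
\pi_Z(F_l)\gtrapprox\tau_l^{-e_-(T)/2}\;,\qquad
Q(F_l)\lessapprox\tau_l^{-(k+d)n_*/2}\;.
\]
\end{lemma}

\begin{proof}
The support of $h$ is bounded and $\sum_lc_lu_l^{-k/2}<\infty$, so
$h\in\mathcal H(k,q)$. The sets $F_l$ decrease to the empty set. Note that
$\mu_l=\tau_l^{-(k+d)/2}/\log\tau_l$. If $z_i\in[u_l,2u_l]$ for $i\in T$ and
$z_i\in[1,2]$ otherwise, then $z\in F_l$ and $v(z)\asymp\tau_l^{D^*(T)/2}$. So
$\pi_Z(F_l)\gtrsim\mu_l^{|T|}\tau_l^{D^*(T)/2}$, which is the first bound.

For the second, union bounds give
\[
1-\rho_{F_l}\le\sum_S\prod_{i\in S}\frac{L_{<l}(r_i)}{L(r_i)}\;,\qquad
\rho_{F_l}\le\sum_{T'}\prod_{i\in T'}\frac{L_{\ge l}(r_i)}{L(r_i)}\;,
\]
where $S$ ranges over the sets with $\rk\Lambda_S=p+d$, and $T'$ over the cuts.
We have $L\lesssim1$, $L_{\ge l}\lesssim\mu_l$ and
$L_{<l}(s)\lesssim e^{-u_{l-1}s/2}$. With $\eta=1/\log(1/\mu_l)$, which lies in
$(0,1]$ for large $l$, we also have
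\[
\frac{L_{<l}(s)L_{\ge l}(s)}{L(s)}\le L_{<l}(s)^\eta L_{\ge l}(s)^{1-\eta}
\lesssim\mu_l\,e^{-\eta u_{l-1}s/2}\;.
\]
Multiply the term indexed by $(S,T')$ by $\prod_iL(r_i)$. Each $i\in T'$
contributes a factor $\mu_l$, and each $i\in S$ contributes a factor
$e^{-\eta u_{l-1}r_i/2}$; by the last display, an index in both sets contributes
both. Integrating against $\nu$ and using Lemma~\ref{lem:v}, we find that
\[
Q(F_l)\lesssim\sum_{S,T'}\mu_l^{|T'|}\,v(\eta u_{l-1}1_S)
\lesssim\mu_l^{n_*}(\eta u_{l-1})^{-D([n])/2}\;.
\]
Both $1/\eta$ and $1/u_{l-1}$ are of order $\log\tau_l$, so the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), it suffices by Proposition~\ref{prop:upper} to verify Condition
$\mathcal B_\gamma$. Since $e_+(S')+b\le D(S')\le D(S)$, inequality
\eqref{eq:B1} follows once $e_+(S)\ge\gamma D(S)$.

Let $j=2$. Deleting a row lowers the rank by at most one, so every non-empty $S$
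satisfies
\[
|S|\le\rk\Lambda_S+n_0-1\le n_0\rk\Lambda_S\le n_0D(S)/d\;.
\]
Thus $e_+(S)\ge(1-n_0b/d)D(S)\ge\gamma D(S)$. For $T'\subsetneq T$, \eqref{eq:D}
gives $e_-(T')+k+d\le(k+d)|T|$ and $e_-(T)\ge(k+d-N)|T|$. These imply
\eqref{eq:B2}.

Let $j=1$. Now $D(S)$ depends only on $|S|$. Its first $p$ increments equal $d$,
the next $d$ equal $N$, and the rest are zero. Since $N\ge d$ and $p+N\ge n$, we
have $D(S)\ge d|S|$. Hence $e_+(S)\ge(2q/d)D(S)\ge\gamma D(S)$.

To check \eqref{eq:B2}, write $e_t$ for the value of $e_-(T)$ when $|T|=t$. Then
$e_0=0$ and
\[
e_t-e_{t-1}=\begin{cases}
k+d&\text{if }t<n_0\;,\\
k+d-N&\text{if }n_0\le t\le n-p\;,\\
k&\text{if }t>n-p\;.
\end{cases}
\]
Put $e_*=(k+d)n_0$. The last two terms in the definition of $\gamma_1$ are
$e_{n_0}/e_*$ and $e_{n-p}/e_*$. So $e_t\ge\gamma e_*$ for all $t\ge n_0$. We
must show that $\gamma(e_s+k+d)\le e_t$ for $s<t$. This is clear if $t<n_0$, and
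also if $t\ge n_0$ and $e_s+k+d\le e_*$. In the remaining case, $e_s>e_{n_0-1}$,
which forces $s\ge n_0$. The sequence is convex from index $n_0-1$ onward, so it
is increasing from index $s$ onward. Therefore
\[
e_t\ge e_{s+1}\ge e_s+k+d-N\ge\Big(1-\frac N{e_*}\Big)(e_s+k+d)
\ge\gamma(e_s+k+d)\;.
\]
This proves (i).

For (ii), we find $h\in\mathcal H(k,q)$, sets $F_l$ with $\pi_Z(F_l)\to0$, and a
number $\lambda>0$ such that
\begin{equation}\label{eq:goal}
\pi_Z(F_l)\gtrapprox\tau_l^{-\gamma\lambda}\;,\qquad
Q(F_l)\lessapprox\tau_l^{-\lambda}\;.
\end{equation}
The posterior is proper by (i), so Lemmas~\ref{lem:inf} and \ref{lem:zero} are
available.

Suppose first that $\gamma$ equals the first term in its definition. Then $b>0$,
since $\gamma<1$. In \eqref{eq:h}, take $u_l=\tau_l$ and
$c_l=\tau_l^{-q}/\tau_{l-1}$ for $l\ge1$. Then $h\in\mathcal H(k,q)$, and
\[
\mu_l=\frac{\tau_l^{b/2}}{\log\tau_l}\;,\qquad
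\kappa_l\lesssim(\log\tau_l)^{d/2}\;,\qquad
\sum_{l'>l}c_{l'}\lesssim e^{-q\tau_l}\;.
\]
If $j=1$, let $S=\{1\}$. If $j=2$, let $S$ index the $n_0$ copies of the repeated
observation. In both cases $D(S)=d$, and \eqref{eq:S} holds with $\delta=d$. For
$j=1$ this was shown above. For $j=2$ it follows from \eqref{eq:D}, since the
rows in $S'$ are linearly independent. Lemma~\ref{lem:inf} now gives
\eqref{eq:goal} with $\lambda=d/2$, because $\gamma=1-b|S|/d$.

Otherwise, take $h$ from Lemma~\ref{lem:zero}. If $j=1$, the cuts are the sets
with at least $n_0$ elements, so $n_*=n_0$. We choose $T$ with $|T|=n_0$ or
$|T|=n-p$, according to which term equals $\gamma$. If $j=2$, let $T$ consist of
one observation other than the repeated one. Deleting it lowers the rank of
$\Lambda$ but not that of $X$, so $n_*=1$ and $e_-(T)=k+d-N$. In each case
$e_-(T)=\gamma(k+d)n_*$, and \eqref{eq:goal} holds with $\lambda=(k+d)n_*/2$.

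Given \eqref{eq:goal}, let
$m_l=\lfloor\tau_l^{(1-\gamma)\lambda}(\log\tau_l)^{-C'}\rfloor$ with $C'$ a
sufficiently large constant. By Proposition~\ref{prop:trap}(a), for each
$\theta$ and all large $l$,
\[
\Delta_{m_l}(\theta)\ge\pi_Z(F_l)/2\gtrapprox\tau_l^{-\gamma\lambda}
\gtrapprox m_l^{-\alpha}\;.
\]
Since $\log m_l\asymp\log\tau_l$, this is the stated lower bound. If
$\gamma<1/2$, then $Q(F_l)/\pi_Z(F_l)^2\lessapprox\tau_l^{-(1-2\gamma)\lambda}$,
so this ratio tends to zero and Proposition~\ref{prop:trap}(c) applies.

Finally, if $\gamma_j<0$, the same choices give an improper posterior. Otherwise
the first bound in \eqref{eq:goal} would force $\pi_Z(F_l)\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:std}]
Here $N=n-p=n_0+d-1$, so $n_0\le N\le dn_0$. The second term in $\gamma_1$ is
therefore at least $k/(k+d)$. The third equals $(N/n_0)\,k/(k+d)$. It is at least
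$k/(k+d)$, with equality if $d=1$ and in the limit as $n\to\infty$. Thus
\[
\frac{2q}{d}\ge\gamma_1\ge\min\Big\{\frac{2q}{d},\;\frac{k}{k+d}\Big\}\;,
\]
and the second inequality is an equality in those two cases. All the claims now
follow from Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:M}]
We construct $h$ of the form \eqref{eq:h} inductively. The terms with index less
than $l$ determine $\kappa_l$, and we set $\mu_l=e^{\kappa_l}$. By the assumption
on $\Psi$, we can then choose $u_l>2u_{l-1}$ so that $c_l=\mu_lu_l^{-d/2}$
satisfies
\[
c_l\Big\{\Psi(2u_l)+u_l^{\frac d2-\frac1l}+u_{l-1}^{\frac d2}\Big\}\le2^{-l}\;.
\]
The resulting $h$ vanishes on $(0,1)$ and satisfies $\int\Psi h<\infty$. It
belongs to $\mathcal H(k,q)$ for all $k>0$ and $q<d/2$. Moreover,
$\kappa_l\ge l$ and $\sum_{j>l}c_j\le u_l^{-d/2}$.

Fix $a$ and any admissible data. Since $\gamma_2\to1$ as $k\to\infty$ and
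$q\to d/2$, Theorem~\ref{thm:main}(i) shows that the posterior is proper and that
$\Delta_m(\theta)$ decays faster than every power of $m$.

Choose a row of $\Lambda$ with $x_i\ne0$, and let $S$ index all the rows that are
proportional to it. Then $D(S)=d$. If $|S'\cap S|\le1$ and $S'\not\subset S$,
then $\rk\Lambda_{S'}\ge|S'\cap S|+1$. By \eqref{eq:D}, condition \eqref{eq:S}
therefore holds with $\delta=d/n$. Also, $\int u^{-\delta/2}H(du)<\infty$,
because $h$ has all moments of order less than $d/2$. Lemma~\ref{lem:inf} gives
\[
\frac{Q(F_l)}{\pi_Z(F_l)}\lesssim\kappa_l^{|S|+\frac d2}\,e^{-|S|\kappa_l}
\longrightarrow0\;,
\]
and Proposition~\ref{prop:trap}(b) shows that the chain is not geometrically
ergodic.
\end{proof}

\section*{Appendix}

\begin{description}
\item[Matrix Normal Distribution] The density of
$\mathrm N_{p,d}(\hat\beta,\Omega,\Sigma)$ at $\beta$ is a constant depending
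only on $(p,d)$ times
\[
|\Omega|^{-\frac d2}|\Sigma|^{-\frac p2}\exp\Big[-\frac12\operatorname{tr}
\big\{\Omega^{-1}(\beta-\hat\beta)\Sigma^{-1}(\beta-\hat\beta)^\top\big\}\Big]\;.
\]
\item[Inverse Wishart Distribution] For $N>d-1$, the density of
$\mathrm{IW}_d(N,\Xi^{-1})$ at a positive definite $\Sigma$ is a constant
depending only on $(N,d)$ times
\[
|\Xi|^{\frac N2}|\Sigma|^{-\frac{N+d+1}2}
\exp\Big\{-\frac12\operatorname{tr}(\Xi\Sigma^{-1})\Big\}\;.
\]
\end{description}

\begin{proof}[Proof of Lemma~\ref{lem:v}]
Monotonicity is clear from the definition. Let $\Gamma=\operatorname{diag}(z)$,
and suppose that $\Lambda^\top\Gamma\Lambda$ is positive definite. Integrate out
$\beta$ and then $\Sigma$ using the two densities above. Since
$|\Xi|=|\Lambda^\top\Gamma\Lambda|/|X^\top\Gamma X|$, we obtain
\begin{equation}\label{eq:det}
v(z)=C\,|X^\top\Gamma X|^{\frac{N-d}2}\,|\Lambda^\top\Gamma\Lambda|^{-\frac N2}\;.
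\end{equation}
This gives finiteness, and also homogeneity, because $D([n])=d(p+N)$.

Now let $z\in(0,\infty)^n$. By the Cauchy--Binet formula,
$|X^\top\Gamma X|=\sum_U|X_U|^2\prod_{i\in U}z_i$, where $U$ ranges over the sets
of $p$ rows that form a basis of $\R^p$. Hence
\[
\log|X^\top\Gamma X|=\max_U\int_0^\infty\big(|U\cap S_t|-|U\cap T_t|\big)\,dt+O(1)\;.
\]
Every basis satisfies $|U\cap S_t|\le\rk X_{S_t}$ and
$|U\cap T_t|\ge p-\rk X_{[n]\setminus T_t}$. Go through the rows in decreasing
order of $z_i$, keeping each row that is not in the span of the earlier ones.
The resulting basis attains both bounds for all $t$. Therefore
\[
\log|X^\top\Gamma X|=\int_0^\infty
\big\{\rk X_{S_t}-(p-\rk X_{[n]\setminus T_t})\big\}\,dt+O(1)\;.
\]
The same formula holds with $\Lambda$ and $p+d$ in place of $X$ and $p$. Since
$D(S)=N\rk\Lambda_S-(N-d)\rk X_S$, substituting both into \eqref{eq:det}
completes the proof.
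\end{proof}

\end{document}
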